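# THE WORST CASE OF THE COLUMN GENERATION BOUND FOR THE MULTIPLE-DEPOT VEHICLE SCHEDULING PROBLEM

Claude

*Autonomous unpublished manuscript*

Ribeiro and Soumis proved that the additive bound for the multiple-depot vehicle scheduling problem can be arbitrarily bad, and that its worst-case ratio to the optimum is 1/2 in the symmetric case. They did not analyze the worst case of their stronger column generation bound. We determine it for symmetric metric travel times and limited depot fleets. If a unit of service time costs α ∈ [0, 1] and a unit of deadhead time costs 1, the worst-case ratio is exactly α/(1 + α). It is thus 1/2 when all travel is charged, and 0 when only deadheading is charged. Two depots in the Euclidean plane suffice. In the same setting, no polynomial-time lower bound has a better worst-case ratio unless P = NP, so 2 is the optimal approximation factor when all travel is charged. Without any complexity assumption, the ratio is not improved by the sum-of-squares hierarchy at a degree that is a sufficiently small constant fraction of the number of trips.

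*Subject classifications:* Transportation, scheduling, vehicles: multiple depots. Programming, integer: integrality gaps. Analysis of algorithms: hardness of approximation.

---

An instance of the multiple-depot vehicle scheduling problem (**MDVSP**) consists of timetabled trips $T_1,\dots,T_n$ and depots $D_1,\dots,D_m$, where $D_k$ houses $r_k$ vehicles. Trip $T_j$ runs from time $s_j$ to time $e_j$. The pair $(T_i,T_j)$ is *compatible* if a vehicle that finishes $T_i$ can reach the origin of $T_j$ by time $s_j$. A *duty* leaves a depot, performs a sequence of compatible trips, and ends at the depot that it left. A *schedule* is a set of duties that covers each trip once and takes at most $r_k$ vehicles from each $D_k$. We seek a schedule of least cost.

Bertossi, Carraresi and Gallo (1987) proved the problem NP-hard for two depots, and Löbel (1997) proved that approximation is also NP-hard when the data are unrestricted. Carpaneto et al. (1989) based an exact algorithm on an additive lower bound. Ribeiro and Soumis (1994) showed that this bound is dominated by the linear relaxation of a set partitioning model, which they solved by column generation. The average gap on their basic test set was below 0.001%. Hadjar, Marcotte and Soumis (2006) later strengthened the relaxation by lifted odd cycle inequalities.

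The closest earlier results are Theorems 4–6 of Ribeiro and Soumis. By these theorems, the assignment and additive bounds can be arbitrarily bad in general, and have worst-case ratio 1/2 under a *shorter return path assumption*, which covers symmetric travel times. The proof also gives a 2-approximation algorithm under that assumption. To our knowledge, it has not been determined whether column generation, or any other efficient method, has a better guarantee. For the metric multiple-depot traveling salesman problem, which has no timetable, the factor 2 can be beaten (Zhao, Liu and Xiao 2026).

We show that it cannot be beaten for **MDVSP** with limited fleets unless P = NP. We extend the negative results of Ribeiro and Soumis from the additive bound to the column generation bound (Theorem 1), to all polynomial-time bounds if P ≠ NP (Theorem 2), and to semidefinite bounds of linear degree (Theorem 3). All three theorems are tight. They hold for two depots in the plane, with a single distance determining both cost and compatibility.

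Several ingredients come from elsewhere. An even cycle with two perfect matchings is a standard way to encode a Boolean variable (Garey and Johnson 1979). Our shift systems are permutation branching programs in the sense of Barrington (1989). Small rotations that either accumulate or cancel are familiar from quantum Zeno experiments (Kwiat et al. 1995). Theorem 2 starts from a theorem of Håstad (2001). Theorem 3 starts from one of Grigoriev (2001) and Schoenebeck (2008), which we carry through a reduction in the manner of Tulsiani (2009).

Section 1 fixes the model and recalls the known guarantee. Section 2 gives the construction shared by all our proofs. Sections 3, 4 and 5 prove the three theorems. Section 6 examines the role of the fleet limits, and Section 7 concludes.

## 1. MODEL FORMULATION AND LOWER BOUNDS

Fix a rational $\alpha\in[0,1]$. In an *$\alpha$-metric instance*, the depots and the endpoints of the trips lie in a metric space whose distance $\tau$ is the travel time. Trip $T_j$ goes from $P_j$ to $P'_j$. Its duration $\ell_j=e_j-s_j$ is positive and at least $\tau(P_j,P'_j)$. The pair $(T_i,T_j)$ is compatible iff $e_i+\tau(P'_i,P_j)\le s_j$. The costs of connecting two trips, of leaving $D_k$, and of returning to $D_k$ are

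$$c_{ij}=\tau(P'_i,P_j)+\alpha\ell_j,\qquad c_{n+k,j}=\tau(D_k,P_j)+\alpha\ell_j,\qquad c_{j,n+k}=\tau(P'_j,D_k).$$

The shorter return path assumption says that $c_{j,n+k}$ is at most the cost of any path from $D_k$ to $T_j$. For $\alpha=1$ it follows from the triangle inequality, and this is the symmetric case of Ribeiro and Soumis. For $\alpha=0$ only deadheading is charged.

An instance is *planar* if it is given by integer points of the plane and integer times, and $\tau$ is the Euclidean distance. Every schedule of the planar instances that we construct has rational cost. Our proofs apply unchanged to the rectilinear distance.

Let $\Omega_k$ be the set of duties of $D_k$, and let $\Omega=\bigcup_k\Omega_k$. Let $c_p$ be the cost of duty $p$, and let $a_{jp}$ indicate whether $p$ performs $T_j$. The set partitioning model is the following.

**Problem MDVSP′**

$$\text{Minimize}\quad \sum_{p\in\Omega}c_py_p$$

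$$\text{subject to}\quad \sum_{p\in\Omega}a_{jp}y_p=1\qquad (j=1,\dots,n), \tag{1}$$

$$\sum_{p\in\Omega_k}y_p\le r_k\qquad (k=1,\dots,m), \tag{2}$$

$$y_p\in\{0,1\}\qquad (p\in\Omega).$$

Write $z^*$ for its optimal value. The *column generation bound* $z_{\rm CG}$ is the value of its linear relaxation. The *assignment bound* $z_{\rm AP}$ allows a duty to end at any depot, provided that each depot receives as many vehicles as it sends out. It is the value of a transportation problem. Theorems 2 and 3 of Ribeiro and Soumis state that the additive bound $z_{\rm ADD}$ satisfies

$$z_{\rm AP}\le z_{\rm ADD}\le z_{\rm CG}\le z^*, \tag{3}$$

and that $z_{\rm CG}$ equals the linear programming bound of the multicommodity flow model.

The *worst-case ratio* of a bound $z$ on a class of instances is the infimum of $z/z^*$ over the feasible instances with $z^*>0$. The next proposition is their Theorem 5 with the parameter $\alpha$ inserted.

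**Proposition 1.** *Every feasible $\alpha$-metric instance satisfies $z_{\rm AP}\ge\frac{\alpha}{1+\alpha}z^*$. If $\alpha>0$, an optimal assignment yields a schedule of cost at most $(1+1/\alpha)z_{\rm AP}$.*

**Proof.** The case $\alpha=0$ is trivial, so let $\alpha>0$. An integer optimal assignment consists of chains of trips. Consider a chain of cost $C$ from $D_k$ to $D_l$. Its deadhead and service times sum to at most $C/\alpha$, so $\tau(D_k,D_l)\le C/\alpha$. Ending the chain at $D_k$ instead adds at most $\tau(D_k,D_l)$ to its cost. The number of departures from each depot is unchanged. ∎

## 2. SHIFT SYSTEMS AND THEIR TIMETABLES

In our instances, the vehicles travel from two distant depots to a small central area, exchange continuations there, and travel out again. We arrange that almost every vehicle ends at the wrong depot under every integer pattern of exchanges, while a fractional pattern brings almost all of them home. We first describe the exchanges abstractly.

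**Shift systems.** Let $R\ge2$ be even and let $h\ge1$. A *shift system* $\mathcal S$ of radius $R$ and depth $h$ has disjoint sets $X_1,\dots,X_h$ of $\pm1$ variables and a finite nonempty family $Q$ of *tests*. At each stage $t=1,\dots,h$, test $q$ specifies a variable $i(q,t)\in X_t$ and two maps $g_{qt}^{+}$ and $g_{qt}^{-}$. Each map has the form $a\mapsto\pm a+b$ with $b$ an integer.

An assignment $x$ selects at stage $t$ the map $g_{qt}^{\sigma}$ with $\sigma=x_{i(q,t)}$. Applying the selected maps in order gives a map $a\mapsto\pm a+b_q(x)$. Define

$$f_q(x)=\frac{\operatorname{dist}(b_q(x),\,2R\mathbb Z)}{R},\qquad f(x)=\frac1{|Q|}\sum_{q\in Q}f_q(x),\qquad f^*=\max_x f(x).$$

The score $f_q(x)$ lies in $[0,1]$, and equals 1 if $b_q(x)=\pm R$. Since $f_q\le|b_q|/R$, the Cauchy–Schwarz inequality gives

$$f(x)\le\frac1R\Big(\frac1{|Q|}\sum_{q\in Q}b_q(x)^2\Big)^{1/2}. \tag{4}$$

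Let $\mathcal C$ be the set of the $2R$ points of $\mathbb Z+\frac12$ modulo $2R$. Give $a\in\mathcal C$ the color $\chi(a)=1$ if it has a representative in $(-R/2,R/2)$, and the color $\chi(a)=2$ otherwise. Each color class is a half circle of $R$ points and is invariant under $a\mapsto-a$. Hence $a\mapsto\pm a+b_q(x)$ is a permutation of $\mathcal C$ that changes the color of exactly a fraction $f_q(x)$ of the points.

**Lanes.** Put $M=hR$ and

$$W=Q\times\mathcal C\times\mathbb Z_M,\qquad w=|W|=2RM|Q|.$$

An element $u=(q,a,l)$ of $W$ is a *lane* of test $q$, with color $\chi(u)=\chi(a)$ and *counter* $l$. For $i\in X_t$, let $W_i$ be the set of lanes of the tests with $i(q,t)=i$. We ignore variables that no test reads. For each $t$, the sets $W_i$ with $i\in X_t$ then partition $W$, and $|W_i|\ge8$.

The counter lets us tie together all uses of a variable while disturbing few lanes.

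**Proposition 2.** *For each stage $t$ one can construct permutations $\pi_t^+$ and $\pi_t^-$ of $W$ that preserve each $W_i$, $i\in X_t$, and have the following properties.*

i. *The permutation $(\pi_t^+)^{-1}\pi_t^-$ is a single cycle on each such $W_i$.*

ii. *For every lane, $\pi_t^+(q,a,l)=(q,g_{qt}^+(a),l)$. If $l\ne0$, then $\pi_t^-(q,a,l)=(q,g_{qt}^-(a),l+1)$.*

**Proof.** Fix $i\in X_t$ and write $W_i=Y\times\mathbb Z_M$, where $Y$ is a set of pairs $(q,a)$. The maps $\hat g^\pm(q,a)=(q,g_{qt}^\pm(a))$ are permutations of $Y$. Let $\rho=(\hat g^+)^{-1}\hat g^-$, and let $\theta$ be any permutation of $Y$ consisting of one cycle. Define a permutation $\gamma$ of $W_i$ by

$$\gamma(s,l)=(\rho s,\,l+1)\quad(l\neq0),\qquad \gamma(s,0)=(\rho^{1-M}\theta s,\,1).$$

Every orbit of $\gamma$ meets $Y\times\{0\}$, and $\gamma^M(s,0)=(\theta s,0)$. Therefore $\gamma$ is a single cycle. On $W_i$, set $\pi_t^+(s,l)=(\hat g^+s,l)$ and $\pi_t^-=\pi_t^+\gamma$. Both properties follow. ∎

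**The instance $\Gamma(\mathcal S)$.** There is a trip $T(t,u)$ for every $t=0,\dots,h$ and $u\in W$, so $n=(h+1)w$. The trips with a common $t$ form *layer* $t$.

For $t=1,\dots,h$, let $G_t$ be the bipartite graph that joins $T(t-1,u)$ to $T(t,\pi_t^\sigma u)$ by an edge of sign $\sigma$, for each $u\in W$ and $\sigma=\pm$. By Proposition 2i, $G_t$ is a disjoint union of cycles, with one cycle of length $2|W_i|$ for each $i\in X_t$. The signs alternate along each cycle. A perfect matching of $G_t$ therefore amounts to the choice of one sign for each variable of $X_t$.

We draw $G_t$ in the plane. The boundary of an axis-parallel rectangle with integer corners, height 2 and width $|W_i|-2$ contains $2|W_i|$ integer points. Place the vertices of the cycle of $i$ on these points in cyclic order. Put the rectangles of the variables of $X_t$ side by side, with gaps of 2, inside the box $[0,w]\times[0,2]$. Adjacent vertices of $G_t$ are then at distance 1, and all other pairs of distinct vertices are farther apart.

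In the drawing of $G_t$, the position of $T(t-1,u)$ is the point where that trip *ends*. The position of $T(t,u)$ is the point where that trip *starts*. With $\Delta=w+2$ and $L=2M\Delta$, the remaining data are as follows.

- The depots are $D_1=(-L,0)$ and $D_2=(L,0)$, with $r_1=r_2=w/2$.
- Trip $T(0,u)$ starts at $D_{\chi(u)}$, and trip $T(h,u)$ ends at $D_{3-\chi(u)}$.
- The trips of layers 0 and $h$ last $L+\Delta$, and all other trips last $\Delta$.
- The trips of layer 0 start at time 0. For $t\ge1$, those of layer $t$ start one time unit after those of layer $t-1$ end.

Every duration is at least the distance between the endpoints of the trip. Thus $\Gamma(\mathcal S)$ is a planar $\alpha$-metric instance. Trips of the same layer are incompatible. Trips of layers $t-1$ and $t$ are compatible iff they are adjacent in $G_t$.

**Routes.** A *route* is a sequence $T(0,u_0),\dots,T(h,u_h)$ that follows edges of $G_1,\dots,G_h$. It is *closed* if its last trip ends at the depot where its first trip starts, that is, if $\chi(u_h)\ne\chi(u_0)$. Otherwise it is *open*. Put

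$$c_0=h+\alpha\big(2L+(h+1)\Delta\big).$$

When operated from $D_{\chi(u_0)}$, a closed route costs $c_0$ and an open route costs $c_0+2L$. From the other depot they cost $c_0+4L$ and $c_0+2L$, respectively, which is never cheaper.

We measure costs in the unit $U=2Lw$. Since $h+\alpha(h+1)\Delta\le3h\Delta$ and $2L=4hR\Delta$,

$$\alpha\le\frac{wc_0}{U}\le\alpha+\frac1R. \tag{5}$$

An assignment $x$ selects a perfect matching in every $G_t$, and hence $w$ disjoint routes that cover all trips. Operate each route from the depot where it starts. Half of the lanes have each color, so this gives a schedule $y(x)$. If $\omega(x)$ is the fraction of its routes that are open, its cost is

$$wc_0+U\omega(x). \tag{6}$$

Call a lane *regular* if its counter belongs to $\{1,\dots,M-h\}$. A fraction $1-1/R$ of the lanes of each test are regular. A route that starts in a regular lane $(q,a,l)$ has a nonzero counter before each of the $h$ stages. By Proposition 2ii, it stays in the lanes of $q$ and its second coordinate follows the selected maps $g_{qt}^\sigma$. This has two consequences.

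- The route of $y(x)$ starting in a regular lane of $q$ depends only on the variables read by $q$.
- Exactly a fraction $f_q(x)$ of the routes of $y(x)$ starting in regular lanes of $q$ are closed.

**Proposition 3.** *In $\Gamma(\mathcal S)$,*

$$1+\alpha-f^*-\frac1R\;\le\;\frac{z^*}{U}\;\le\;1+\alpha-f^*+\frac2R .$$

**Proof.** A schedule has at most $w$ duties, and a duty contains at most one of the $w$ trips of any layer. So there are exactly $w$ duties, and each contains a trip of every layer. These duties are routes, and they define a perfect matching of each $G_t$. They are therefore the routes of $y(x)$ for some $x$, and the schedule costs at least as much as $y(x)$. Hence $z^*=wc_0+U\min_x\omega(x)$.

Counting regular and other lanes separately gives

$$(1-1/R)f(x)\le1-\omega(x)\le(1-1/R)f(x)+1/R.$$

Thus $|1-\omega(x)-f(x)|\le1/R$, and the result follows from (5). ∎

The linear relaxation does not need one assignment that serves all tests. It is enough that the tests agree on the mean of each variable.

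**Proposition 4.** *Suppose that each test $q$ has a probability distribution $\mu_q$ on the settings of its $h$ variables under which every variable has mean zero and $f_q=1$ with probability one. Then $z_{\rm CG}\le(\alpha+2/R)U$ in $\Gamma(\mathcal S)$.*

**Proof.** For every test $q$, every setting $\zeta$ of its variables, and every regular lane of $q$, add weight $\mu_q(\zeta)$ to the route that starts in that lane under $\zeta$. All routes of positive weight are closed, and their total weight is $(1-1/R)w$.

Consider the edge of sign $\sigma$ leaving $T(t-1,u)$, where $u$ is a lane of $q$. It receives weight only from test $q$, and only from settings that give $i(q,t)$ the value $\sigma$. The routes belonging to one setting are disjoint. So the edge carries weight at most 1/2.

Now put a flow of 1/2 on every edge of $G_1,\dots,G_h$, which sends one unit through every trip. Subtract the weighted routes. The remainder is nonnegative and is conserved at layers $1,\dots,h-1$. It therefore decomposes into routes, of total weight $w/R$.

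Take both collections of routes, and operate each route from the depot where it starts. Every trip is covered with weight one, and each depot supplies weight $w/2$. Thus (1) and (2) hold. Open routes have total weight at most $w/R$, so the cost is at most $wc_0+U/R$. Apply (5). ∎

## 3. WORST-CASE ANALYSIS OF THE COLUMN GENERATION BOUND

From now on, $R\ge32$ is a power of two, and

$$\varphi(R)=\frac{\alpha+3/R}{1+\alpha-4/\sqrt R}=\frac{\alpha}{1+\alpha}+O(R^{-1/2}).$$

**Theorem 1.** *The worst-case ratio of $z_{\rm CG}$ on $\alpha$-metric instances is exactly $\alpha/(1+\alpha)$, and it is the same on planar instances with two depots. Specifically, for each $R$ there is an explicit planar two-depot instance with $n=2R^4(R+1)$ trips and*

$$\frac{z_{\rm CG}}{z^*}\le\varphi(R)=\frac{\alpha}{1+\alpha}+O(n^{-1/10}).$$

**Proof.** The ratio is at least $\alpha/(1+\alpha)$ by Proposition 1 and (3).

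For the converse, let $H$ be the Sylvester–Hadamard matrix of order $R$. Its entries are $\pm1$, and $H^{\mathsf T}H=RI$. Form a shift system of radius and depth $R$, with one variable $x_t$ per stage and one test per row $q$ of $H$, by setting

$$g_{qt}^\sigma(a)=a+\sigma H_{qt}.$$

Then $b_q(x)=(Hx)_q$, so $\sum_qb_q(x)^2=R^2$ for every $x$. By (4), $f^*\le1/\sqrt R$. Proposition 3 gives $z^*\ge(1+\alpha-4/\sqrt R)U$.

Let $\mu_q$ choose row $q$ of $H$ or its negative, each with probability 1/2. Every variable has mean zero, and $b_q=\pm R$. Proposition 4 gives $z_{\rm CG}\le(\alpha+2/R)U$.

Finally, $M=R^2$ and $w=2R^4$, which gives the stated number of trips. ∎

**Corollary 1.** *Under the shorter return path assumption, the worst-case ratio of $z_{\rm CG}$ is exactly 1/2. Without it, $z_{\rm CG}$ can be arbitrarily bad, even on planar two-depot instances that charge only deadheading.*

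**Proof.** Take $\alpha=1$ and $\alpha=0$ in Theorem 1. The guarantee of 1/2 under the assumption follows from (3) and Theorem 5 of Ribeiro and Soumis. ∎

By (3), this recovers their Theorems 4 and 6. Their proofs exhibit a particular dual solution of the assignment problem. Our examples apply whichever dual solutions the additive procedure uses.

## 4. POLYNOMIAL-TIME BOUNDS

A *parity system* $E$ is a nonempty list of equations $\beta x_{i_1}x_{i_2}x_{i_3}=1$ in $\nu$ variables with values $\pm1$. In each equation, $\beta=\pm1$ and the three variables are distinct. We use the following result.

**Theorem A (Håstad 2001).** *For every fixed $\eta\in(0,1/4)$, it is NP-hard to distinguish parity systems in which some assignment satisfies at least a fraction $1-\eta$ of the equations from those in which no assignment satisfies more than a fraction $1/2+\eta$.*

We turn $E$ into a shift system $\mathcal S(E)$ of radius $R$ and depth $h=3R$. Each $X_t$ is a separate copy of the $\nu$ variables. List every equation in all six orders of its variables. The tests are all $R$-tuples of these ordered equations.

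Suppose that the $j$th equation of a test is $(\beta;i_1,i_2,i_3)$. At stages $3j-2$, $3j-1$ and $3j$, the test reads the copies of $i_1$, $i_2$ and $i_3$ in those stages. With $\sigma$ denoting the value read at the stage, it applies

$$a\mapsto\sigma a,\qquad a\mapsto\sigma a,\qquad a\mapsto\beta\sigma a+1,$$

respectively. Together the three stages apply $a\mapsto\xi_ja+1$, where $\xi_j$ is $\beta$ times the product of the three values read. Consequently

$$b_q=\sum_{j=1}^R\ \prod_{j<k\le R}\xi_k. \tag{7}$$

If all the equations hold, the unit steps add up to a half turn. If the signs $\xi_j$ are erratic, the steps largely cancel.

**Proposition 5.**

i. *Let an assignment of $E$ satisfy the $R$ equations of test $q$. Giving its values to all copies of the variables makes $f_q=1$.*

ii. *If no assignment satisfies more than 5/9 of the equations of $E$, then $f^*\le\sqrt{3/R}$ in $\mathcal S(E)$.*

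**Proof.** In case i, every $\xi_j$ equals 1, so $b_q=R$ by (7).

For ii, let $\Phi(x)$ be the average of $\beta x_{i_1}x_{i_2}x_{i_3}$ over the equations. By hypothesis, $\Phi\le1/9$ on $\{\pm1\}^\nu$. Since $\Phi$ is odd and multilinear, $|\Phi|\le1/9$ on $[-1,1]^\nu$. By homogeneity, $|\Phi|\le3$ on $[-3,3]^\nu$.

Let $\Psi(x,x',x'')$ be the average of $\beta x_{i_1}x'_{i_2}x''_{i_3}$ over the ordered equations. This is a symmetric trilinear form with $\Psi(x,x,x)=\Phi(x)$. The polarization identity reads

$$48\,\Psi(x,x',x'')=\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3\,\Phi(\epsilon_1x+\epsilon_2x'+\epsilon_3x'').$$

Hence $|\Psi|\le 24/48=1/2$ on any three sign vectors.

Fix any assignment of $X_1,\dots,X_h$, and draw a test uniformly at random. Its $R$ equations are independent, and so are $\xi_1,\dots,\xi_R$. The mean of $\xi_j$ is the value of $\Psi$ on the assignments of $X_{3j-2}$, $X_{3j-1}$ and $X_{3j}$. Thus $|\mathbb E\xi_j|\le1/2$. Squaring (7) and using $\xi_k^2=1$ gives

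$$\mathbb E\,b_q^2=\sum_{j,j'=1}^R\ \prod_{\min(j,j')<k\le\max(j,j')}\mathbb E\xi_k\;\le\;\sum_{j,j'=1}^R2^{-|j-j'|}\;\le\;3R.$$

The claim follows from (4). ∎

**Theorem 2.** *Fix $\lambda$ with $\alpha/(1+\alpha)<\lambda\le1$. Unless P = NP, no polynomial-time algorithm computes a number $z$ with $\lambda z^*\le z\le z^*$ for every feasible planar two-depot $\alpha$-metric instance. This remains true if the timetable permits only a bounded number of trips in a duty, where the bound depends only on $\alpha$ and $\lambda$.*

**Proof.** Fix $R$ with $\varphi(R)<\lambda$, and take $\eta=1/R^2$ in Theorem A. Since $R$ is constant, $\Gamma(\mathcal S(E))$ can be built in time polynomial in the size of $E$. Its duties have at most $3R+1$ trips.

Suppose that an assignment satisfies at least a fraction $1-\eta$ of $E$. It then satisfies all the equations of a random test with probability at least $1-R\eta$. Proposition 5i gives $f^*\ge1-1/R$, and Proposition 3 gives

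$$z\le z^*\le(\alpha+3/R)U.$$

Suppose instead that no assignment satisfies more than a fraction $1/2+\eta\le5/9$. Propositions 5ii and 3 give

$$z\ge\lambda z^*\ge\lambda(1+\alpha-4/\sqrt R)U>(\alpha+3/R)U.$$

Comparing $z$ with $(\alpha+3/R)U$ therefore distinguishes the two cases. ∎

**Corollary 2.** *Assume P ≠ NP. On planar two-depot $\alpha$-metric instances with $\alpha>0$, no polynomial-time algorithm guarantees a constant factor below $1+1/\alpha$. The factor of Proposition 1 is thus optimal, and it equals 2 in the symmetric case. For $\alpha=0$, no constant factor is achievable.*

**Proof.** If a schedule has cost $C\le z^*/\lambda$, then $z=\lambda C$ satisfies $\lambda z^*\le z\le z^*$. ∎

## 5. SEMIDEFINITE BOUNDS AND VALID INEQUALITIES

Theorem 2 is conditional and concerns only polynomial time. We now treat, unconditionally, a family of relaxations whose size may be exponential.

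For $d\ge1$, the *sum-of-squares bound* $z_{\rm SOS}(d)$ of **MDVSP′** (Lasserre 2001) is the infimum of $\Lambda(\sum_pc_py_p)$ over linear functionals $\Lambda$ on the polynomials in $y$ of degree at most $d$. These functionals must satisfy $\Lambda(1)=1$ and the following conditions, for every polynomial $F$ for which the product has degree at most $d$.

- $\Lambda(FG)=0$ whenever $G=0$ is an equation of (1), or $G=y_p^2-y_p$.
- $\Lambda(F^2G)\ge0$ whenever $G$ is $1$, $y_p$, $1-y_p$, or the slack of an inequality of (2).

Taking $F=1$ shows that $z_{\rm SOS}(d)\ge z_{\rm CG}$.

A *pseudo-expectation of degree $d_0$* on $\{\pm1\}^\nu$ is a linear functional $\tilde{\mathbb E}$ on the functions given by polynomials of degree at most $d_0$. It must satisfy $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}F^2\ge0$ whenever $\deg F\le d_0/2$. A nonnegative function of at most $d_0/2$ variables is the square of a function of the same variables. Hence, on any set of at most $d_0/2$ variables, $\tilde{\mathbb E}$ is the expectation under a true probability distribution.

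**Theorem B (Grigoriev 2001, Schoenebeck 2008).** *There is a constant $\kappa_0>0$ such that, for all large $\nu$, some parity system in $\nu$ variables has the following two properties. No assignment satisfies more than 5/9 of its equations. Some pseudo-expectation of degree at least $\kappa_0\nu$ satisfies $\tilde{\mathbb E}[\beta x_{i_1}x_{i_2}x_{i_3}]=1$ for every equation.*

In the next theorem, an *arc variable* is a variable of the multicommodity flow model. It is the sum of the $y_p$ over the duties of one depot that use a given arc.

**Theorem 3.** *For every $\lambda>\alpha/(1+\alpha)$, there are a constant $\kappa>0$ and arbitrarily large planar two-depot $\alpha$-metric instances on which the following hold.*

i. *$z_{\rm SOS}(\lfloor\kappa n\rfloor)<\lambda z^*$.*

ii. *The linear relaxation still has value below $\lambda z^*$ after adding all valid inequalities that involve at most $\kappa n$ duty variables or arc variables.*

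**Proof.** Fix $R$ with $\varphi(R)<\lambda$. Take $E$ and $\tilde{\mathbb E}$ from Theorem B, with $\nu$ large, and let $d_0\ge\kappa_0\nu$ be the degree of $\tilde{\mathbb E}$.

*The instance.* Draw $2R^2\nu$ tests of $\mathcal S(E)$ independently and uniformly. Fix one of the $2^{3R\nu}$ assignments of $X_1,\dots,X_h$. By Proposition 5ii and Hoeffding's inequality, its average score on the sample exceeds $\sqrt{3/R}+1/\sqrt R$ with probability at most $e^{-4R\nu}$. Since $2^{3R\nu}e^{-4R\nu}<1$, some sample defines a shift system $\mathcal S$ with $f^*\le3/\sqrt R$. By Proposition 3, $\Gamma(\mathcal S)$ satisfies

$$z^*\ge(1+\alpha-4/\sqrt R)U. \tag{8}$$

Its number of trips is $\nu$ times a constant that depends only on $R$. We can therefore fix $\kappa>0$, independent of $\nu$, such that

$$h\,2^h\kappa n\le d_0/2. \tag{9}$$

*The functional.* For $x\in\{\pm1\}^\nu$, let $y(x)$ be the schedule obtained by giving the values $x$ to all copies of the variables. The coordinate $y_p(x)$ is identically zero unless $p$ is a route operated from the depot where it starts. For such a route, $y_p(x)=1$ iff each of its $h$ edges has the sign selected by $x$. Thus $y_p(x)$ depends on at most $h$ variables. Define

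$$\Lambda(F)=\tilde{\mathbb E}\big[F(y(x))\big]\qquad(\deg F\le\kappa n).$$

By (9), $F(y(x))$ has degree at most $d_0/2$.

For every $x$, the vector $y(x)$ is binary and satisfies (1). It also satisfies (2) with equality. The conditions on $\Lambda$ that arise from these constraints therefore hold. If $G$ is $1$, $y_p$ or $1-y_p$, then $F^2G=(FG)^2$ at $y(x)$, and $\deg(FG)\le\deg(F^2G)$. So $\Lambda(F^2G)\ge0$, and $\Lambda$ is feasible.

*Its cost.* Let $o_u(x)$ indicate that the route of $y(x)$ starting in lane $u$ is open. This function is a sum of coordinates $y_p(x)$, so it has degree at most $h$. Since $1-o_u=(1-o_u)^2$, we have $\tilde{\mathbb E}o_u\le1$.

If $u$ is a regular lane of test $q$, then $o_u$ depends only on the variables of the equations of $q$, of which there are at most $h$. On those variables $\tilde{\mathbb E}$ is a true distribution, under which all these equations hold with probability one. Proposition 5i then gives $\tilde{\mathbb E}o_u=0$. Only $w/R$ lanes are not regular, so (5) and (6) give

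$$\Lambda\Big(\sum_pc_py_p\Big)\le wc_0+U/R\le(\alpha+2/R)U.$$

Together with (8), this proves i.

*Valid inequalities.* The point $\bar y_p=\Lambda(y_p)$ is feasible for the linear relaxation and has the cost just computed. At most $2^h$ routes pass through a given trip. Hence each duty variable or arc variable, evaluated at $y(x)$, depends on at most $h2^h$ coordinates of $x$.

Consider a valid inequality in at most $\kappa n$ such variables. By (9), its slack at $y(x)$ is a nonnegative function of at most $d_0/2$ coordinates of $x$. The pseudo-expectation of the slack is therefore nonnegative, which means that $\bar y$ satisfies the inequality. This proves ii. ∎

## 6. THE ROLE OF THE FLEET LIMITS

The instances above have exactly as many vehicles as the timetable requires. This restriction can be relaxed in two ways.

**Proposition 6.** *The worst-case ratio in Theorem 1 and the hardness result of Theorem 2 remain valid in each of the following settings.*

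i. *The instances are planar, two-depot and $\alpha$-metric, and each depot has $w/2+\lfloor w^{1-\varepsilon}\rfloor$ vehicles. Here $w$ is the minimum fleet size and $\varepsilon\in(0,1)$ is fixed.*

ii. *There are two depots with unlimited fleets, and the costs are required only to satisfy the shorter return path assumption. The threshold is then 1/2.*

**Proof.** For i, replace $\mathcal S$ by $N$ copies on disjoint variables, each with $w_0$ lanes. Then $w=Nw_0$, and $f^*$ is unchanged. Additional vehicles do not affect our upper bounds on $z^*$ and $z_{\rm CG}$.

Let $s\le2w^{1-\varepsilon}$ be the number of additional vehicles. In any schedule, at most $s$ duties miss a given layer. So at most $(h+1)s$ duties are not routes, and they meet at most $h(h+1)s$ copies. In every other copy, the trips are covered by routes. Each route stays in one copy, so the argument of Proposition 3 shows that these routes cost at least $(1+\alpha-f^*-1/R)U/N$.

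Choose $N\ge(2Rh(h+1)w_0)^{1/\varepsilon}$, which can be done with $N$ polynomial in $w_0$. Then $h(h+1)s\le N/R$. The lower bound on $z^*$ loses only a factor $1-1/R$, which tends to 1.

For ii, take $\alpha=1$ and $r_1=r_2=n$. Add $2U$ to the cost of starting a duty with any trip outside layer 0. This preserves the shorter return path assumption and all our upper bounds. A schedule that uses such a start costs at least $2U$. Any other schedule has exactly $w$ duties, and the proof of the lower bound in Proposition 3 applies to it. ∎

## 7. CONCLUSIONS

For metric instances with limited fleets, the assignment, additive and column generation bounds all have the worst-case ratio $\alpha/(1+\alpha)$. So do the sum-of-squares bounds up to a degree proportional to the number of trips, and no polynomial-time bound does better unless P = NP. Two depots in the plane are enough for each statement. In particular, returning every vehicle of an optimal assignment to its own depot achieves the best possible guarantee in the symmetric case, unless P = NP.

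These are worst-case statements, and they do not conflict with the very small gaps observed in computation. They show that a theoretical explanation of those gaps must use more than symmetry, Euclidean geometry, few depots, or short duties.

Two cases remain open. The first is that of metric costs with unlimited fleets, since the costs in Proposition 6ii violate the triangle inequality. The second is that of a street network that is a line or a tree, where our drawing of the cycles is not available.
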